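# Finite-Time Stabilization and Best Decay Rates for Magnetizable Piezoelectric Beams with Scheduled Feedback Amplifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback of the tip velocity and the electrode current through two constant amplifiers stabilizes a magnetizable piezoelectric beam exponentially, but never in finite time. We ask what the same two nonnegative amplifiers can do when they follow a schedule that is independent of the initial state. For all material parameters, one switch brings every solution to rest in the sum of the two round-trip times of the waves, and no schedule is faster. We then confine the amplifiers to a compact range whose interior contains one explicit pair. This pair exists whenever the mechanical and electromagnetic speeds are well separated. For every such range we find the best decay rate in closed form, and we show that the beam can be stopped if and only if the range meets an explicit hyperbola. For an irrational ratio of the wave speeds, we also find all time-optimal schedules and decide when it suffices to vary the electrical amplifier alone.

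## I. Introduction

Piezoelectric beams convert between strain and voltage, so their vibrations can be damped both mechanically and electrically. When magnetic effects are retained, the beam carries a slow wave and a fast wave, and a controller has to remove both.

Consider a beam of length $L$ that is clamped at $x=0$. Let $y=(v,p)^T$ collect the longitudinal displacement and the total charge. With feedback of the tip velocity and the current, the model of [2] reads

$$
\begin{cases}
C_1y_{tt}-C_2y_{xx}=0, & 0<x<L,\\
y(0,t)=0,\quad C_2y_x(L,t)=-Ky_t(L,t), & t>0,
\end{cases}\tag{1}
$$

$$
C_1=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad
C_2=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},\qquad
K=\begin{bmatrix}\xi_1&0\\0&\xi_2\end{bmatrix}.
$$

Throughout, $\rho,\mu,\beta$ and $\alpha_1:=\alpha-\gamma^2\beta$ are positive and $\gamma\ne0$. The pair $\xi=(\xi_1,\xi_2)\in[0,\infty)^2$ consists of the mechanical and the electrical amplifier. The space of finite-energy states is normed by $\sqrt E$, where

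$$
E(t)=\frac12\int_0^L\left(y_t^TC_1y_t+y_x^TC_2y_x\right)dx .
$$

Electrical feedback alone fails to give exponential stability for almost all parameters [2], whereas two positive amplifiers always give it [3]. Özer, Aydın and Emran made the second statement quantitative.

**Theorem 1** [1]. *Let $\eta=\max\{\sqrt{\rho/\alpha_1},\sqrt{\mu/\beta}\}+\sqrt{\mu\gamma^2/\alpha_1}$. There are two explicit "safe" intervals such that constant amplifiers chosen from them give $E(t)\le 3e^{-t/(4\eta L)}E(0)$.*

Theorem 1 provides a range of settings, of which a constant design uses one. Our objective is to find out how fast the beam can be stabilized when the amplifiers move within a range.

A *schedule* is a bounded Borel map $\xi:[0,\infty)\to[0,\infty)^2$, chosen independently of the initial state. Let $U(t)$ be the resulting evolution operator from time $0$ to time $t$. The schedule *stops the beam at time $T$* if $U(T)=0$. Its *decay rate* is

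$$
\sigma(\xi)=\liminf_{t\to\infty}\Big(-\frac1t\log\|U(t)\|^2\Big).
$$

We write $\sigma^*(\mathcal K)$ for the supremum of $\sigma$ over all schedules with values in $\mathcal K$.

Let $c_1<c_2$ be the wave speeds, that is, the square roots of the eigenvalues of $C_1^{-1}C_2$. Put

$$
\tau_j=\frac{2L}{c_j},\qquad \tau=\tau_1+\tau_2,\qquad
Z=\frac{C_2+c_1c_2C_1}{c_2+c_1},\qquad Y=\frac{C_2-c_1c_2C_1}{c_2-c_1}.
$$

Since $c_1c_2=\sqrt{\alpha_1\beta/(\rho\mu)}$, the inequality $Y_{11}Y_{22}<0$ is equivalent to

$$
\rho\beta/\mu\notin[\alpha_1,\ \alpha^2/\alpha_1].\tag{H}
$$

The material in [1] satisfies (H) by more than twelve orders of magnitude. Under (H), define

$$
\xi^\circ=\sqrt{\det Z}\,\left(|Y_{11}/Y_{22}|^{1/2},\ |Y_{22}/Y_{11}|^{1/2}\right).
$$

Our results are the following.

- **Best rate** (Theorem 3). Assume (H), and let $\mathcal K$ be compact with $\xi^\circ$ in its interior. Then
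$$
\sigma^*(\mathcal K)=\frac2\tau\,\max_{\xi\in\mathcal K}\,\log\frac{\det(K+Z)}{|\det(K-Z)|}.\tag{2}
$$
The beam can be stopped exactly when the right side is infinite.
- **Shortest time** (Theorem 4). For all material parameters and unrestricted ranges, the shortest stopping time is $\tau$. If $c_2/c_1$ is irrational, exactly two schedules attain it.
- **One variable amplifier** (Theorem 5). If $c_2/c_1$ is irrational and $\xi_1$ is constant, stopping is possible only for $\xi_1=\rho c_1$ or $\xi_1=\rho c_2$. We give a necessary and sufficient condition in both cases.

Extinction by a transparent boundary condition is classical [4], [5]. For (1), that condition is $K=Z$, which two amplifiers cannot realize because $Z$ is not diagonal. Finite-time stabilization of nonautonomous hyperbolic systems is obtained in [6] by full-state feedback. Criteria that are robust under changes of the boundary coefficients are given in [7]. The worst case over switching dampers is studied in [8], through the same reduction to difference equations that we use. Our concern is the best case.

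Time variation is known to enlarge the power of decentralized feedback [9] and of interior damping [10]. In finite dimensions, vibration or noise can equalize Lyapunov exponents up to the limit set by Liouville's formula [11], [12]. Formula (2) is an infinite-dimensional result of this kind, with only two constrained boundary gains available. Our upper bound is modeled on the Fuglede–Kadison determinant [13]. Our construction borrows the idea of exchanging singular directions over a tower partition, used for cocycles in [14]. To our knowledge, scheduled amplifiers have not been studied for (1).

## II. An Upper Bound on the Decay Rate

Since $\gamma\neq0$, the two speeds are distinct and the eigenvectors $\phi_1,\phi_2$ of $C_1^{-1}C_2$ have no zero entry. Normalize $\Phi=[\phi_1\ \phi_2]$ so that

$$
\Phi^TC_1\Phi=\operatorname{diag}(1/c_1,1/c_2),\qquad \Phi^TC_2\Phi=\operatorname{diag}(c_1,c_2).
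$$

Then $\Phi^TZ\Phi=I$ and $\Phi^TY\Phi=\operatorname{diag}(-1,1)$. Define

$$
G=\Phi^TK\Phi,\qquad R=(G+I)^{-1}(G-I)=I-2(G+I)^{-1}.
$$

The reflection matrix $R$ is symmetric and $\|R\|\le1$, with strict inequality when $\xi_1,\xi_2>0$.

With $y=\Phi q$, system (1) becomes $q_{j,tt}=c_j^2q_{j,xx}$, with $q(0,t)=0$ and $\operatorname{diag}(c_1,c_2)q_x=-Gq_t$ at $x=L$. By d'Alembert's formula,

$$
\begin{aligned}
q_{j,t}&=w_j\big(t-\tfrac{L-x}{c_j}\big)-w_j\big(t-\tfrac{L+x}{c_j}\big),\\
c_jq_{j,x}&=w_j\big(t-\tfrac{L-x}{c_j}\big)+w_j\big(t-\tfrac{L+x}{c_j}\big).
\end{aligned}
$$

The boundary condition and the energy take the form

$$
\begin{bmatrix}w_1(t)\\w_2(t)\end{bmatrix}
=R(t)\begin{bmatrix}w_1(t-\tau_1)\\w_2(t-\tau_2)\end{bmatrix},
\qquad
E(t)=\sum_{j=1}^2\int_{t-\tau_j}^t|w_j(s)|^2ds,\tag{3}
$$

where $R(t)=R(\xi(t))$. Initial states correspond bijectively to pairs $w_j\in L^2(-\tau_j,0)$. For every schedule, (3) determines $w$ step by step. This gives the finite-energy solution of (1), with the boundary condition satisfied for almost every $t$. Its energy is nonincreasing.

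Let $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $\xi^{(j)}=(\rho c_j,\mu c_j)$.

**Lemma 1.** *The matrix $R$ has the following properties.*

*(i)* $\ \displaystyle \det R=\frac{\det(K-Z)}{\det(K+Z)},\quad R_{11}=\frac{\det(K+Y)}{\det(K+Z)},\quad R_{22}=\frac{\det(K-Y)}{\det(K+Z)}.$

*(ii) If $K=kC_1$, then $R=\operatorname{diag}\big(\frac{k-c_1}{k+c_1},\frac{k-c_2}{k+c_2}\big)$.*

*(iii) The $j$th column of $R$, or equivalently its $j$th row, vanishes if and only if $\xi=\xi^{(j)}$. In particular, $R$ is never zero.*

*(iv) Under (H), the sign of $\phi_2$ can be chosen so that $R(\xi^\circ)=bJ$ with $0<b<1$.*

*Proof.* Cramer's rule gives $R_{11}=\det(G+\operatorname{diag}(-1,1))/\det(G+I)$, and similarly for $R_{22}$. Congruence by $\Phi$ yields (i) and (ii).

The $j$th column vanishes exactly when $K\phi_j=Z\phi_j=c_jC_1\phi_j$. Both entries of $\phi_j$ are nonzero, so this means $K=c_jC_1$. This proves (iii).

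Finally, $\det(K\pm Y)=\xi_1\xi_2-\det Z\pm(\xi_1Y_{22}+\xi_2Y_{11})$ vanishes at $\xi^\circ$ for both signs. Since $0<\|R(\xi^\circ)\|<1$, (iv) follows. ∎

Thus $\xi^{(j)}$ absorbs wave $j$ without producing it, while $\xi^\circ$ exchanges the two waves.

**Lemma 2.** *The decay rates of constant amplifiers are bounded on every compact range. In particular, no constant pair stops the beam.*

*Proof.* Each zero of

$$
1-R_{11}e^{-\lambda\tau_1}-R_{22}e^{-\lambda\tau_2}+(\det R)e^{-\lambda\tau}
$$

gives a nonzero solution $e^{\lambda t}w^0$ of (3), so that $\sigma\le-2\operatorname{Re}\lambda$. A nonzero symmetric matrix cannot have $R_{11}=R_{22}=\det R=0$. Hence this function is not a single exponential, and it has a zero by Hadamard's factorization theorem. By Hurwitz's theorem, the resulting bound is locally uniform in $\xi$. ∎

Next we store the state on the circle $\mathbb T=\mathbb R/\tau\mathbb Z$, whose points we call *sites*. Set

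$$
f_t(s+\tau_1)=w_1(s)\ \ (t-\tau_1\le s<t),\qquad f_t(s)=w_2(s)\ \ (t-\tau_2\le s<t).
$$

The two arcs tile $\mathbb T$, and $E(t)=\|f_t\|^2_{L^2(\mathbb T)}$. Because $t+\tau_1\equiv t-\tau_2$, equation (3) says that exactly two sites are updated at time $t$:

$$
\begin{bmatrix}f(t)\\f(t-\tau_2)\end{bmatrix}\longmapsto JR(t)\begin{bmatrix}f(t)\\f(t-\tau_2)\end{bmatrix}.\tag{4}
$$

We call the pair $(\theta,\theta-\tau_2)$ the *link* $\theta$. In each *period* $[k\tau,(k+1)\tau)$, every link is updated once and every site twice.

Rule (4) acts separately on each orbit $\theta+\tau_2\mathbb Z$. An orbit is an infinite chain if $c_2/c_1$ is irrational. Otherwise it is a cycle with at least three sites. Successive updates of a site are at least $\tau_2$ apart, so a signal passes through at most $m=\lceil T/\tau_2\rceil$ updates during $[0,T)$.

A *discrete solution* is a solution of (4) whose initial state is supported on finitely many sites of one orbit. Its energy is $\mathcal E(t)=\sum_\theta|f_t(\theta)|^2$.

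**Lemma 3.** *Fix a schedule and $T>0$. For almost every $\theta$, all discrete solutions on the orbit of $\theta$ satisfy $\mathcal E(T)\le\|U(T)\|^2\mathcal E(0)$.*

*Proof.* Fix finitely many rational values $x_k$, placed at distinct sites $\theta+k\tau_2$, and let $F(\theta)$ be the resulting $\mathcal E(T)$. If an arc $A$ is short enough, the distinct translates $A+k\tau_2$ that are involved before time $T$ are disjoint. Applying $U(T)$ to $\sum_k x_k\mathbf 1_{A+k\tau_2}$ gives

$$
\int_AF\,d\theta\le\|U(T)\|^2\,|A|\sum_kx_k^2 .
$$

Lebesgue's differentiation theorem proves the claim for this datum. There are countably many such data, and the general case follows by density. ∎

**Theorem 2.** *For all material parameters, every schedule and every $T>0$,*

$$
\|U(T)\|\ge\exp\Big(\frac1\tau\int_0^T\log|\det R(t)|\,dt\Big).\tag{5}
$$

*If $U(T)=0$, then the set $\Omega=\{t\in[0,T):\det R(t)=0\}$ has measure at least $\tau$.*

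*Proof.* Suppose first that $c_2/c_1$ is irrational. Take $n>2m$ consecutive sites $\theta+k\tau_2$, $0\le k<n$. Let $M(\theta)$ be the $n\times n$ matrix obtained by performing, during $[0,T)$, only the updates on the $n-1$ links between these sites.

This matrix is a contraction. It agrees with the true evolution on vectors supported on the middle $n-2m$ sites. By Lemma 3 and the min–max principle, for almost every $\theta$ at least $n-2m$ of its singular values are at most $\|U(T)\|$. Hence $|\det M(\theta)|\le\|U(T)\|^{n-2m}$.

On the other hand, $\log|\det M(\theta)|$ is the sum of $\log|\det R(t)|$ over the updates performed. Averaging over $\theta\in\mathbb T$ gives

$$
\frac{n-1}{\tau}\int_0^T\log|\det R(t)|\,dt\le(n-2m)\log\|U(T)\|.
$$

If $U(T)=0$, then $M(\theta)$ has nullity at least $n-2m$. Each factor has nullity at most one by Lemma 1(iii), so at least $n-2m$ factors are singular. Averaging gives $(n-1)|\Omega|/\tau\ge n-2m$. Letting $n\to\infty$ proves both assertions.

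If $c_2/c_1$ is rational, use a whole orbit, with its $n$ sites and $n$ links. The same argument applies with $n$ in place of both $n-1$ and $n-2m$. ∎

## III. Optimization of Scheduled Amplifiers

In this section we assume (H) and show that the bound on the decay rate given by (5) is sharp. At $\xi^\circ$, the update (4) is multiplication by $b$. We therefore divide the value at a site by $b$ each time that the site is updated, and we call the rescaled state $g_t$. Then

$$
f_{k\tau}=b^{2k}g_{k\tau},\qquad k=0,1,2,\dots\tag{6}
$$

Just before an update of the link $\theta\in[0,\tau)$, its second site has been updated once more than its first if $\tau_2\le\theta<\tau_1$. Otherwise the two have been updated equally often. So the update acts on $g$ by

$$
D_\theta^{-1}S(\xi)D_\theta,\qquad S(\xi)=b^{-1}JR(\xi),\tag{7}
$$

where $D_\theta=\operatorname{diag}(1,b)$ for $\tau_2\le\theta<\tau_1$ and $D_\theta=I$ otherwise.

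A schedule amounts to an independent choice of $\xi$ for each link in each period. The choice $\xi^\circ$ leaves $g$ unchanged, and we then call the link *idle*.

**Lemma 4.** *For every neighborhood $\mathcal N$ of $\xi^\circ$ there is an integer $\ell$ such that, for every $\theta$, every rotation of $\mathbb R^2$ is a product of $\ell$ matrices (7) with $\xi\in\mathcal N$.*

*Proof.* The matrices $G=\Phi^TK\Phi$ with $K$ real and diagonal form a plane in the space of symmetric matrices. This plane contains $\operatorname{diag}(1/c_1,1/c_2)$ and $(I+bJ)(I-bJ)^{-1}$. Its equation is therefore

$$
c_2G_{22}-c_1G_{11}=\tfrac12(c_2-c_1)(b+b^{-1})G_{12}.
$$

For symmetric $R$ with $\|R\|<1$, the matrix $G=(I+R)(I-R)^{-1}$ equals

$$
\frac1{\det(I-R)}\begin{bmatrix}1-\det R+R_{11}-R_{22}&2R_{12}\\2R_{12}&1-\det R-R_{11}+R_{22}\end{bmatrix}.
$$

Hence $R$ comes from a pair of amplifiers if and only if

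$$
1-\det R=(b+b^{-1})R_{12}+\kappa(R_{11}-R_{22}),\qquad \kappa=\frac{c_2+c_1}{c_2-c_1}.\tag{8}
$$

For $(a,d)$ in a small disc around the origin, define $r=r(a,d)\in(0,1)$ by

$$
r+\frac1r=\frac{b+b^{-1}+\kappa(a-d)}{\sqrt{1-ad}}.
$$

Then $R=\frac{r}{\sqrt{1-ad}}\begin{bmatrix}a&1\\1&d\end{bmatrix}$ satisfies (8), and its amplifiers lie in $\mathcal N$ if the disc is small. The corresponding matrices $S$ satisfy

$$
S_{a,d}=\frac{r(a,d)}{b\sqrt{1-ad}}\begin{bmatrix}1&d\\a&1\end{bmatrix},\qquad
S_{a,d}S_{-a,-d}=\frac{r(a,d)\,r(-a,-d)}{b^2}\,I.
$$

The last scalar is less than $1$ when $a=d\ne0$, because both values of $r$ are then less than $b$. It is greater than $1$ when $a\neq0=d$, because

$$
-\log r(a,0)=\operatorname{arcosh}\tfrac12(b+b^{-1}+\kappa a)
$$

is strictly concave in $a$. By continuity, every scalar matrix close to $I$ is a product of two admissible matrices $S$.

Such a product cancels the scalar factor of $S_{a,0}$ or $S_{0,d}$ when $a$ or $d$ is small. Thus every sufficiently small upper or lower shear is a product of three admissible matrices $S$. The same holds for the matrices (7), since conjugation by $D_\theta$ maps shears to shears.

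A rotation by a small angle $\varphi$ is a product of an upper, a lower and an upper shear, with parameters $-\tan\frac\varphi2$, $\sin\varphi$ and $-\tan\frac\varphi2$. Every rotation is a fixed power of a small one. ∎

**Theorem 3.** *Assume (H). Let $\mathcal K\subset[0,\infty)^2$ be compact with $\xi^\circ$ in its interior, and put*

$$
\Delta=\min_{\xi\in\mathcal K}\frac{|\det(K-Z)|}{\det(K+Z)}.
$$

*(i) A schedule with values in $\mathcal K$ can stop the beam if and only if $\Delta=0$. In that case finitely many switches suffice.*

*(ii) If $\Delta>0$, then $\sigma^*(\mathcal K)=\frac2\tau\log\frac1\Delta$. Periodic, piecewise constant schedules come arbitrarily close to this rate.*

*Proof.* If $\Delta>0$, then (5) gives $\|U(T)\|\ge\Delta^{T/\tau}$. This proves necessity in (i) and the upper bound in (ii). Let $\xi^*\in\mathcal K$ attain $\Delta$.

*Sufficiency in (i).* If $\Delta=0$, the matrix $P$ given by (7) at $\xi^*$ has rank one. Let $Q$ be a rotation that takes its range onto its kernel, so that $PQP=0$. By Lemma 4, we can erase both sites of a link in $\ell+2$ periods. This can be done simultaneously on pairwise disjoint links, with all other links idle.

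Do it first on the links in the arcs $[(2k-1)\tau_2,2k\tau_2)$, for $1\le k\le\lfloor\tau/(2\tau_2)\rfloor$. Then do it on the links in $[\tau-\tau_2,\tau)$. The two rounds erase all sites. Since $D_\theta$ is piecewise constant, so is the schedule.

*Lower bound in (ii).* Fix $n_0\ge2$. We first split $\mathbb T$ into finite blocks.

If $c_2/c_1$ is irrational, choose an arc $A$ whose translates $A+k\tau_2$, $0\le k<n_0$, are disjoint. The first return time $n=n(\theta)$ of $\theta\in A$ under rotation by $\tau_2$ is at least $n_0$. It is bounded because the rotation is minimal. The blocks

$$
\{\theta,\theta+\tau_2,\dots,\theta+(n-1)\tau_2\},\qquad\theta\in A,
$$

partition $\mathbb T$. The links between different blocks are those in $A$, and we keep them idle at all times. If $c_2/c_1$ is rational, the blocks are the orbits, which have a common size $n$, and $A=[0,\tau/n)$.

In either case, cut $A$ into finitely many arcs on each of which three things are constant: the block size, the order in which the links of the block are updated within a period, and their matrices $D$. We treat all blocks over one such arc identically. There are then finitely many types of block.

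Use $\xi^*$ for $N$ periods on every link that lies inside a block. On a block of size $n$, this multiplies $g$ by an invertible matrix $B$. Each update has determinant of modulus $\delta=\Delta/b^2\le1$. The block has $n-1$ links in the irrational case and $n$ in the rational case. Therefore

$$
|\det B|^{1/n}\le\delta^{N(1-1/n_0)}.\tag{9}
$$

Let $B=V\Sigma W^T$ be a singular value decomposition. Let $\Pi$ be the permutation matrix of an $n$-cycle, with one sign changed if necessary so that $X=W\Pi V^T$ has determinant $1$. Then

$$
(XB)^n=W(\Pi\Sigma)^nW^T=\pm|\det B|\,I.\tag{10}
$$

By Givens elimination, $X$ is a product of $n(n-1)/2$ rotations of neighboring coordinates. Lemma 4 realizes these one at a time, with the other links of the block idle. After adding idle periods, we obtain $X$ on every block in a common number $N_0$ of periods. The number $N_0$ does not depend on $N$.

Repeat these $N+N_0$ periods forever. By (6), (9) and (10), there is a constant $C$, independent of $k$, such that

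$$
\|U(k(N+N_0)\tau)\|\le C\left(b^{2(N+N_0)}\delta^{N(1-1/n_0)}\right)^k\le C\Delta^{kN(1-1/n_0)}.
$$

Since the energy is nonincreasing,

$$
\sigma\ge\frac N{N+N_0}\Big(1-\frac1{n_0}\Big)\frac2\tau\log\frac1\Delta .
$$

Let $N\to\infty$ and then $n_0\to\infty$. ∎

When $\mathcal K$ is a product of two intervals, four evaluations determine $\Delta$. Indeed, $\det R$ is a quotient of affine functions of each $\xi_i$, so its extreme values occur at the corners. If the four corner values have the same strict sign, $\Delta$ is their smallest modulus. Otherwise $\Delta=0$.

**Corollary 1.** *Assume (H), and let $\vartheta=\log\frac{1+b}{1-b}$. Amplifiers restricted by $e^{-s}\le\xi_i/\xi_i^\circ\le e^s$, $i=1,2$, with $s>0$, can stop the beam if and only if $s\ge\vartheta$.*

*Proof.* The matrix $G^\circ=G(\xi^\circ)$ has eigenvalues $e^{\pm\vartheta}$, and $e^{-s}G^\circ\le G\le e^sG^\circ$ on the range. For $s<\vartheta$, the number $1$ is therefore not an eigenvalue of $G$, so $\det R\neq0$. For $s\ge\vartheta$, it is an eigenvalue at the admissible pair $e^\vartheta\xi^\circ$. Apply Theorem 3. ∎

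As $s\uparrow\vartheta$, the best scheduled rate tends to infinity. The best constant rate stays bounded by Lemma 2.

## IV. Shortest Stopping Times

Hypothesis (H) is not needed in this section. A *pulse of type $j$ arriving at $s\in[0,\tau_j)$* is the discrete solution whose only nonzero initial value is $w_j(s-\tau_j)=1$. Its later values are supported at the times $s+n_1\tau_1+n_2\tau_2$, with integers $n_1,n_2\ge0$. For irrational $c_2/c_1$ this representation is unique, which gives the following property.

**(P)** At the times $s+k\tau_l$, with $k\ge1$ and $l\in\{1,2\}$, only wave $l$ can arrive at the tip.

By Lemma 3, a schedule that stops the beam at time $T$ also stops all discrete solutions at time $T$, outside a null set of orbits. In the proofs below we discard these orbits, as well as those on which an almost-everywhere property of the schedule fails.

**Theorem 4.** *(i) For all material parameters, the shortest stopping time is*

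$$
\tau=2L\sqrt{\frac{\rho}{\alpha_1}+\frac{\alpha\mu}{\alpha_1\beta}+2\sqrt{\frac{\rho\mu}{\alpha_1\beta}}}.
$$

*It is attained by holding $\xi^{(1)}$ for a time $\tau_1$ and $\xi^{(2)}$ for a time $\tau_2$, in either order.*

*(ii) If $c_2/c_1$ is irrational, these are the only schedules on $[0,\tau]$, up to null sets, that stop the beam at time $\tau$.*

*(iii) Let $c_2/c_1$ be irrational and $\{i,j\}=\{1,2\}$. A schedule with $\xi(t)\ne\xi^{(j)}$ almost everywhere cannot stop the beam before time $\tau+\tau_i$.*

*Proof.* (i) The lower bound is part of Theorem 2. For the two stated schedules, $R(t)$ is diagonal by Lemma 1(ii), so $w_j(t)=R_{jj}(t)w_j(t-\tau_j)$. Each $w_j$ vanishes on a subinterval of $[0,\tau)$ of length $\tau_j$, and hence at all later times. The formula for $\tau$ follows from the trace and determinant of $C_2^{-1}C_1$.

(ii) Suppose that $U(\tau)=0$. Then every solution has $w_1=0$ on $[\tau_2,\tau)$ and $w_2=0$ on $[\tau_1,\tau)$. By Theorem 2, $\det R=0$ almost everywhere on $[0,\tau)$.

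For $t\in[\tau_2,\tau_1)$, the pulse of type 1 arriving at $t$ forces $R_{11}(t)=0$. Hence $R_{12}(t)=0$, and $\xi(t)=\xi^{(1)}$ by Lemma 1(iii).

For $t\in[0,\tau_2)$, let $t'\in[0,\tau_2)$ be congruent to $t+\tau_1$ modulo $\tau_2$. By the preceding paragraph, the vector arriving at time $t+\tau_1$ is

$$
\big(w_1(t),\ \lambda w_2(t')\big)^T,\qquad\lambda=\lambda(t)\ne0,\tag{11}
$$

and $R(t+\tau_1)$ must annihilate it. Since $t'\ne t$, its two entries depend on disjoint initial values. If $\xi(t)\ne\xi^{(1)}$ and $\xi(t')\ne\xi^{(2)}$, both entries can be prescribed freely. This would force $R(t+\tau_1)=0$, which is impossible. Therefore

$$
\xi(t)\ne\xi^{(1)}\ \Longrightarrow\ \xi(t')=\xi^{(2)}.
$$

The ergodic rotation $t\mapsto t'$ thus maps the set $\{t\in[0,\tau_2):\xi(t)\ne\xi^{(1)}\}$ into itself, so this set is null or of full measure. If it is null, (11) is an arbitrary multiple of $(0,1)^T$, and so $\xi=\xi^{(2)}$ on $[\tau_1,\tau)$. If it has full measure, then $\xi=\xi^{(2)}$ on $[0,\tau_2)$. In that case (11) is an arbitrary multiple of $(1,0)^T$, and so $\xi=\xi^{(1)}$ on $[\tau_1,\tau)$.

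(iii) Suppose that $U(T)=0$. Take $t_1\in(\tau_i,\tau)$ and put $t_k=t_1+(k-1)\tau_j$ for $k\in\mathbb Z$. Note that $-\tau_j<t_0<\tau_i$.

We first choose a pulse with $w_j(t_0)\ne0$. If $R_{jj}(t_k)\ne0$ whenever $0\le t_k\le t_0$, take the pulse of type $j$ arriving at the first nonnegative $t_k$. Otherwise, take the pulse of type $i$ arriving at the last $t_k\in[0,t_0]$ with $R_{jj}(t_k)=0$. At that time $R_{ji}\ne0$ by Lemma 1(iii). In both cases (P) gives $w_j(t_0)\ne0$ and

$$
w_j(t_k)=R_{jj}(t_k)w_j(t_{k-1}),\qquad w_i(t_k)=R_{ij}(t_k)w_j(t_{k-1}),\qquad k\ge1.
$$

Since the pulse is stopped, there is a first $k\ge1$ with $w_j(t_k)=0$. Then $w_i(t_k)\neq0$, again by Lemma 1(iii). But $w_i$ vanishes on $[T-\tau_i,\infty)$, so $T>t_1+\tau_i$. Let $t_1\uparrow\tau$. ∎

An electrical amplifier is easier to switch than a mechanical one. The next theorem therefore keeps $\xi_1$ constant.

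**Theorem 5.** *Let $c_2/c_1$ be irrational. Fix $\xi_1=\rho k$ with $k\ge0$, and put $r_j=(k-c_j)/(k+c_j)$.*

*(i) If $k\notin\{c_1,c_2\}$, then no schedule of $\xi_2$ stops the beam, and every such schedule satisfies*

$$
\sigma\le2\omega,\qquad\omega=\max_{j=1,2}\frac1{\tau_j}\log\frac1{|r_j|}.
$$

*(ii) Let $k=c_i$ and $\{i,j\}=\{1,2\}$. Some schedule of $\xi_2$ stops the beam if and only if $R_{jj}(\rho c_i,\hat\xi_2)=0$ for some $\hat\xi_2\ge0$.*

*(iii) Let $k=c_1$ and $\rho\beta/\mu>\alpha^2/\alpha_1$. The shortest stopping time is $2\tau_1+\tau_2$. It is attained by*

$$
\xi_2(t)=\begin{cases}\hat\xi_2=Y_{22}+\dfrac{Y_{12}^2}{\rho c_1-Y_{11}},&\tau_1\le t<\tau_1+\tau_2,\\[2mm]\mu c_1,&\text{otherwise.}\end{cases}\tag{12}
$$

*Proof.* (i) Let $G_0$ and $R_0=\operatorname{diag}(r_1,r_2)$ correspond to $K=kC_1$. Then $G-G_0=(\xi_2-\mu k)hh^T$, where $h^T$ is the second row of $\Phi$. Also,

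$$
R-R_0=2(G_0+I)^{-1}(G-G_0)(G+I)^{-1}.
$$

Choose $\nu\ne0$ orthogonal to $(G_0+I)^{-1}h$. Both entries of $\nu$ are nonzero, and $\nu^TR=\nu^TR_0$ for every $\xi_2$. Consequently, under every schedule,

$$
\sum_{j=1}^2\nu_j\big(w_j(t)-r_jw_j(t-\tau_j)\big)=0.\tag{13}
$$

Consider a pulse of type 1 arriving at $s$. Define $\chi(s+n_1\tau_1+n_2\tau_2)=r_1^{-n_1}r_2^{-n_2}$ for $n_1,n_2\in\mathbb Z$. Then $\chi(t-\tau_j)=r_j\chi(t)$, and (13) shows that

$$
\sum_{j=1}^2\nu_j\sum_{T-\tau_j\le t<T}\chi(t)w_j(t)
$$

does not depend on $T$. Its value at $T=0$ is $\nu_1r_1\ne0$.

For $T>\tau_1$, the sum has at most $2(1+T/\tau_2)^2$ nonzero terms, and $|\chi(t)|\le e^{\omega T}$ in each of them. The Cauchy–Schwarz inequality gives

$$
\mathcal E(T)\ge C(1+T/\tau_2)^{-2}e^{-2\omega T},
$$

with $C>0$ independent of $s$ and $T$. By Lemma 3, the same lower bound holds for $\|U(T)\|^2$.

(ii) If $R_{jj}$ never vanishes, then (P) shows that a pulse of type $j$ has $w_j(s+n\tau_j)\ne0$ for all $n\ge0$. So the beam cannot be stopped.

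Conversely, choose finitely many time windows that together cover $\mathbb R/\tau_j\mathbb Z$. Let each have length at most $\tau_i$ and be preceded by a gap of length at least $\tau_i$. Use $\hat\xi_2$ inside the windows and $\mu c_i$ outside them.

Outside the windows, $w_i(t)=0$ and $w_j(t)=r_jw_j(t-\tau_j)$. Inside a window, $w_i(t-\tau_i)=0$ and $R_{jj}=0$, so $w_j(t)=0$. A zero of $w_j$ therefore persists under shifts by $\tau_j$. If the last window ends at $t_e$, then $w_j=0$ on $[t_e-\tau_j,\infty)$ and $w_i=0$ on $[t_e,\infty)$. The beam stops at time $t_e+\tau_i$.

(iii) Here $Y_{11}<0<Y_{22}$, so $\hat\xi_2>0$. This value solves $\det(K-Y)=0$, so $R_{22}=0$. Schedule (12) is the construction in (ii) with a single window. It is optimal by Theorem 4(iii), because $\xi_1\ne\rho c_2$. ∎

Part (i) shows that Theorem 3 fails for general compact ranges. For irrational $c_2/c_1$, the segment $\{0\}\times[0,\det Z/Z_{11}]$ has $\Delta=0$ but $\sigma^*=0$.

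## V. A Numerical Example

We evaluate the formulas for the material of [1, Table I]. In SI units,

$$
L=1,\quad\rho=6000,\quad\mu=10^{-6},\quad\alpha=10^9,\quad\gamma=10^{-3},\quad\beta=10^{12}.
$$

Then $\rho\beta/\mu=6\times10^{21}>\alpha^2/\alpha_1$. Moreover,

$$
\frac{c_1}{c_2}+\frac{c_2}{c_1}=\frac{\rho\beta+\alpha\mu}{\sqrt{\rho\mu\alpha_1\beta}},
$$

and $\rho\mu\alpha_1\beta=2\cdot3^4\cdot37\cdot10^{15}$ is not a square. Hence $c_2/c_1$ is irrational.

| Quantity | Approximate value |
|---|---|
| $c_1,\ c_2$ | $408.04$ m/s, $\ 10^9$ m/s |
| $\tau_1,\ \tau_2$ | $4.90$ ms, $\ 2$ ns |
| $\xi^{(1)}$ | $(2.448\times10^6,\ 4.080\times10^{-4})$ |
| $\xi^{(2)}$ | $(6\times10^{12},\ 10^3)$ |
| $\xi^\circ$ | $(2.448\times10^6,\ 10^3)$ |
| $\hat\xi_2$ | $10^3$ |
| $\vartheta$ | $2.02\times10^{-5}$ |

The safe intervals reported in [1] are

$$
\xi_1\in(7.17\times10^5,\ 4.18\times10^6),\qquad\xi_2\in(1.02\times10^{-4},\ 9.78\times10^9),
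$$

with a guaranteed rate of about $102\ \mathrm{s}^{-1}$. They contain both settings of (12) and exclude $\xi^{(2)}$. By Theorems 4(iii) and 5(iii), the shortest stopping time within these intervals is exactly $2\tau_1+\tau_2\approx9.80$ ms. Two switches of the electrical amplifier achieve it. At that time, the bound of Theorem 1 is still about $1.1\,E(0)$.

The window in (12) need not be as short as $2$ ns. By the proof of Theorem 5(ii), any length between $\tau_2$ and $\tau_1$ works, and the stopping time grows by the added length. If a longer stopping time is acceptable, Corollary 1 shows that varying both amplifiers by $\pm0.0021\%$ around $\xi^\circ$ is enough.

## VI. Conclusions & Future Work

Constant amplifiers cannot stop the beam, because $R_{11}$, $R_{22}$ and $\det R$ never vanish together. Scheduled amplifiers can, and the shortest time is $\tau_1+\tau_2$. Under (H), and for compact ranges with $\xi^\circ$ in their interior, the smallest value of $|\det R|$ determines both the best decay rate and whether stopping is possible.

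Exact stopping relies on exact tuning, and the schedules in Theorem 3 may switch very often. Limits on the switching frequency are not treated here. Neither are the best rates for ranges that miss $\xi^\circ$, nor amplifiers that depend on the state. With three or more coupled fields, as in multilayer beams, one reflection may absorb several directions at once. The counting argument of Theorem 2 then no longer identifies the shortest stopping time, which we leave open.
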